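# A Short Proof of Soundness and Completeness for Belief Update with Order-of-Magnitude Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result on Goldszmidt's algorithm *Predict*: it is sound on every network, and it is complete when the nodes it reports as believed block all backpaths. Completeness follows from one induction, in which a request for a value at a node is exchanged for requests at its parents. The proof needs no independence theorem, conditioning, or polytree algorithm. Its hypothesis is implied by the backpath condition, and is the weakest one that refers only to the graph and to the nodes reported as believed. The results on polytrees, definite quantifications, and the linear-time completeness test follow as corollaries.

## 1 Introduction

Order-of-magnitude probabilities (OMPs), or ranking functions [11], replace numerical probabilities with integer degrees of surprise. Hunter [7] showed that Pearl's polytree algorithm [9] carries over to networks quantified in this way. For networks with loops, Goldszmidt [6] proposed *Predict*, which estimates the plausible values of all nodes in one forward pass. His main result has two parts. *Predict* never discards a plausible value [6, Theorem 2], and it keeps only plausible values when the nodes it reports as believed block all backpaths [6, Theorem 5].

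These theorems appear in [6] without proofs, but the text indicates a route to completeness. One first shows that blocking makes nodes irrelevant to each other [6, Theorem 3], and then applies this to the parents of each node. The irrelevance theorem carries the difficulty. An induction on single nodes yields a separate world of rank zero for each parent, and these worlds must then be merged.

In this paper we avoid the merging. We run the induction on lists of requested values, so that it supplies one world for all the parents at once. The only graph-theoretic step in the induction is that a disjoint family of sets stays disjoint when one member is replaced by disjoint subsets of it.

The remaining sections are arranged as follows. Section 2 fixes the notation. Section 3 contains the whole proof. Section 4, on which that proof does not depend, recovers the irrelevance theorem and shows that our hypothesis is sharp. Section 5 compares the argument with earlier work.

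## 2 Rankings and Networks

An *OMP network* $\Gamma$ is a finite directed acyclic graph whose nodes are variables with finite domains, together with a table for each node. Let $\pi(x)$ be the set of parents of $x$. The table of $x$ gives a nonnegative rank $\kappa_x(v\mid u)$ to each value $v$ of $x$ and each instantiation $u$ of $\pi(x)$. A root has a single, empty, parent instantiation. The tables are conditional rankings, so for every $u$ some $v$ has $\kappa_x(v\mid u)=0$.

A *world* $\omega$ assigns a value to every node. Its rank is

$$\kappa(\omega)=\sum_x \kappa_x\big(\omega(x)\mid\omega(\pi(x))\big), \qquad (1)$$

and the rank of an event is the least rank of a world in it. A *zero world* is a world of rank zero, that is, one for which every term of Eq. 1 vanishes.

**Definition 1 (Plausibility and Belief.)** *A value of a node is* plausible *if it has rank zero, that is, if the node takes it in some zero world. A node is* believed *if it has exactly one plausible value.*

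Fix a topological order $x_1,\dots,x_n$, and let $\Gamma_i$ consist of the first $i$ nodes and their tables. The only world of $\Gamma_0$ is empty and has rank zero. A zero world $\omega$ of $\Gamma_{i-1}$ becomes a zero world of $\Gamma_i$ when we append any value $v$ with $\kappa_{x_i}(v\mid\omega(\pi(x_i)))=0$. Such a value always exists. Hence zero worlds can always be extended, and $\Gamma$ has at least one.

## 3 Predicting Plausible Values

Figure 1 gives the algorithm. We write $S(x)$ for the set called PlSet$(x)$ in [6]. Eq. 2 is the rule of [6] in set notation: a sum of ranks vanishes exactly when each term does, and the terms for the parents are read from the sets already computed. The cost is one topological sort and one scan of each table, as stated in [6, Theorem 1].

> PROCEDURE *Predict*
>
> For $x=x_1,\dots,x_n$ in turn, set
>
> $$S(x)=\Big\{v \;:\; \kappa_x(v\mid u)=0 \text{ for some } u\in\prod_{p\in\pi(x)}S(p)\Big\}. \qquad (2)$$

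Figure 1: *Goldszmidt's algorithm.*

We call an instantiation $u$ as in Eq. 2 a *witness* for $v$. A node $x$ is *settled* if $|S(x)|=1$, and *open* otherwise. The settled nodes are those that the run reports as believed.

**Definition 2 (Soundness and Completeness.)** *A run is* sound *if, for each node $x$, every plausible value of $x$ is in $S(x)$. It is* complete *if, for each node $x$, every value in $S(x)$ is plausible.*

**Theorem 1** *Every zero world $\omega$ of any $\Gamma_i$ satisfies $\omega(x)\in S(x)$ at all its nodes. In particular, Predict is always sound.*

**Proof.** Follow the topological order. If $\omega(p)\in S(p)$ for all parents $p$ of $x$, then $\omega(\pi(x))$ is a witness for $\omega(x)$. ∎

### 3.1 A Condition for Completeness

**Definition 3 (Cones.)** *The* cone *$C(x)$ is the set of nodes from which a directed path, consisting entirely of open nodes, leads to $x$. Paths of length zero are allowed.*

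A settled node has an empty cone. The cone of an open node contains the node itself and the cones of its parents.

**Theorem 2** *If the parents of each open node have pairwise disjoint cones, then the run of Predict is complete.*

**Proof.** A *request* is a list of pairs $(y,v)$, with $y$ open and $v\in S(y)$, in which different entries have disjoint cones $C(y)$. In particular, no node is listed twice. A world *meets* the request if it gives each listed node its listed value. We show by induction on $i$ that

> every request whose nodes lie in $\Gamma_i$ is met by a zero world of $\Gamma_i$.

For $i=0$ the request is empty. Let $i\ge1$ and $z=x_i$. If $z$ is not listed, meet the request in $\Gamma_{i-1}$ and extend the resulting zero world.

If $(z,v)$ is listed, choose a witness $u$ for $v$. Replace $(z,v)$ by the pairs $(p,u(p))$, one for each open parent $p$ of $z$. The cones of these parents are pairwise disjoint and lie inside $C(z)$, so the new list is a request in $\Gamma_{i-1}$. Let $\omega$ be a zero world of $\Gamma_{i-1}$ that meets it.

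Then $\omega$ agrees with $u$ at the open parents of $z$. It also agrees with $u$ at each settled parent $p$, since $\omega(p)\in S(p)=\{u(p)\}$ by Theorem 1. As $\kappa_z(v\mid u)=0$, appending $z=v$ gives a zero world that meets the original request. This finishes the induction.

Now let $v\in S(x)$. If $x$ is open, the one-entry request $(x,v)$ shows that $v$ is plausible. If $x$ is settled, every zero world gives it the value $v$, by Theorem 1. ∎

### 3.2 Backpaths, Polytrees, and Definite Quantifications

Each of the sufficient conditions below, all from [6], implies the hypothesis of Theorem 2.

**Definition 4 (Backpaths [6].)** *A* backpath *between distinct nodes $p$ and $q$ is an undirected path joining them, each node of which is an ancestor of $p$ or of $q$. Here a node counts as its own ancestor. A set of nodes* blocks *the backpath if it contains one of the nodes of the path.*

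**Corollary 1** ([6, Theorem 5]) *If the settled nodes block all backpaths, then the run is complete. It is enough that they block the backpaths between distinct parents of each open node.*

**Proof.** Suppose that distinct parents $p,q$ of an open node $z$ have a node $r\in C(p)\cap C(q)$. The two directed paths from $r$ form a walk between $p$ and $q$ through open ancestors of $p$ or $q$. This walk contains a path from $p$ to $q$, which is a backpath with no settled node. So the cones are disjoint, and Theorem 2 applies. ∎

A quantification is *definite* if for each $x$ and $u$ exactly one $v$ has $\kappa_x(v\mid u)=0$. The next statement collects Theorem 4 of [6], the correctness of its linear-time test, and its Corollary 1.

**Corollary 2** *The run is complete in each of the following cases:*

1. *$\Gamma$ has no undirected cycle.*
2. *No undirected cycle remains once the edges leaving settled nodes are deleted.*
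3. *The quantification is definite.*

**Proof.** If the hypothesis of Theorem 2 fails, the previous proof gives a path of open nodes between two parents $p,q$ of an open node $z$. All nodes of this path precede $z$. Adding the edges $p\to z$ and $q\to z$ therefore gives an undirected cycle of open nodes, which is excluded in cases 1 and 2. In case 3, Eq. 2 shows inductively that every node is settled, so the hypothesis holds vacuously. ∎

## 4 Irrelevance and Sharpness

### 4.1 Irrelevance

Nodes are *irrelevant to each other* [6] if any choice of one plausible value for each occurs in a single zero world. We did not need this notion above, but the same exchange step proves [6, Theorem 3], which is the case $k=2$ below. The blocking nodes are now the believed ones, whether or not *Predict* detects them.

**Theorem 3** *Let $y_1,\dots,y_k$ be distinct nodes. If the believed nodes block every backpath between any two of them, then they are irrelevant to each other.*

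**Proof.** Define cones $C^*$ as in Def. 3, with "unbelieved" in place of "open." For a set $Y$ of nodes, let $C^*(Y)$ be the union of their cones. Fix zero worlds $\omega_1,\dots,\omega_k$ of $\Gamma$ such that $\omega_j$ gives $y_j$ its chosen value.

We claim that if $Y_1,\dots,Y_k$ are sets of unbelieved nodes of $\Gamma_i$ with the $C^*(Y_j)$ pairwise disjoint, then some zero world of $\Gamma_i$ agrees with $\omega_j$ on $Y_j$ for every $j$. This is trivial for $i=0$. For $i\ge1$, the node $z=x_i$ lies in at most one $Y_j$. If it lies in none, apply the claim to $\Gamma_{i-1}$ and extend.

If $z\in Y_j$, replace it in $Y_j$ by its unbelieved parents. This only shrinks $C^*(Y_j)$, so the claim for $\Gamma_{i-1}$ supplies a zero world $\omega$. It agrees with $\omega_j$ at the unbelieved parents of $z$. It also agrees at the believed parents, because $\omega$ extends to a zero world of $\Gamma$. We can therefore append $z=\omega_j(z)$ at rank zero, which proves the claim.

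Finally, take $Y_j=\{y_j\}$ if $y_j$ is unbelieved, and $Y_j=\emptyset$ otherwise. The path argument of Corollary 1 shows that the cones are disjoint. A believed $y_j$ has its chosen value in every zero world. ∎

Consequently *Predict* is also complete when the believed nodes block all backpaths between distinct parents of every node, as remarked in [6]. Indeed, suppose that the sets computed before $S(x_i)$ contain only plausible values. By Theorem 3, a witness for $v\in S(x_i)$ occurs in a zero world. Restrict this world to $\Gamma_{i-1}$, append $v$, and extend.

### 4.2 Sharpness

No condition on the graph and the set of settled nodes alone can improve on Theorem 2.

**Theorem 4** *Let $B$ be a set of nodes in a directed acyclic graph, and form the cones by treating the nodes outside $B$ as open. Suppose that some $z\notin B$ has distinct parents $p,q$ whose cones intersect. Then there is a quantification with binary variables for which the settled nodes are exactly those of $B$ and the run is incomplete.*

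**Proof.** Let $r$ be the last node of $C(p)\cap C(q)$ in topological order. Choose directed paths from $r$ to $p$ and to $q$ that avoid $B$. They share only $r$, by the choice of $r$, and neither contains $z$. Give rank zero to the following table entries, and rank one to all others:

- at a node of $B$, the value $0$;
- at a node of either path other than $r$, the value of its predecessor on that path;
- at $z$, the sum modulo 2 of the values of $p$ and $q$;
- at every remaining node, including $r$, both values.

In topological order, Eq. 2 gives $S(x)=\{0\}$ on $B$ and $S(x)=\{0,1\}$ elsewhere. In every zero world, however, $p$ and $q$ both equal $r$, so $z=0$. Thus $1\in S(z)$ is not plausible. ∎

## 5 Discussion

**Comparison with other routes.** We know of no published proof of the completeness theorem, and we have not seen Goldszmidt's earlier workshop note [5]. Our comparison is therefore with the route indicated in [6] and with the arguments that standard results provide.

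The route of [6] needs an irrelevance theorem and then a further induction over the network, as in Section 4.1. The two-node statement in [6] must also be strengthened first, because pairwise irrelevance does not imply joint irrelevance: consider two free bits and their sum modulo 2. Section 3 dispenses with this theorem altogether.

A second route follows cutset conditioning [9]. One cuts the edges leaving settled nodes, checks that the zero worlds are unchanged, discards the non-ancestors of the query node, and shows that a tree remains. One then invokes the correctness of the polytree algorithm for rankings [7], or of constraint propagation on trees [4], and matches its output with that of *Predict*. The proof of Theorem 2 uses neither this reduction nor a theorem about trees.

**Origins of the ingredients.** Darwiche [1] observed that deciding whether a rank is zero is a propositional question. Dechter and Mateescu [2] used the corresponding reduction to constraints to show that the zeros found by iterative belief propagation are sound. Theorem 1 is the standard argument of this kind, and we claim no novelty for it. Extending solutions along a topological order is the basic property of the causal constraint networks of Dechter and Pearl [3].

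Disjoint ancestries of parents underlie the polytree algorithm [9], and are analogous to the single-occurrence condition for exact interval evaluation [8]. Choosing supporting values one node at a time is familiar from Freuder's backtrack-free search [4] and from backward justification in circuit testing [10]. The idea that believed nodes can break loops is Goldszmidt's [6]. What we add is the induction on requests with disjoint cones, and the sharp condition that it yields.

**Summary.** *Predict* is sound because every zero world supplies its own witnesses. It is complete under the backpath condition because witnesses chosen backwards cannot conflict: an open node is asked for a value at most once, and a settled node has only one value to give.
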